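# Optimal Rates of Convergence in Tensor Sobolev Space Regression on Convex Regions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A regression function $f$ is observed with noise at random points of a convex region $\mathcal D\subset R^d$. Its pure partial derivatives of orders $p_1,\dots,p_d$ are square integrable on $\mathcal D$, and a derivative $T(f)$ is to be estimated in $L_2(\mathcal D)$. On a cube the optimal rate is governed by the effective dimension $\sum 1/p_i$. We show that in general it depends on the shape of $\mathcal D$. The exact rate is found for a class of regions containing all planar convex regions, all ellipsoids and the standard simplex. For $f$ itself, the rate of the cube is valid on all convex regions if and only if $d\le3$. For $d\ge4$ the shape can multiply the effective dimension by a factor arbitrarily close to $d-2$, and by no more.

KEYWORDS: Regression, anisotropic smoothness, convex design region, optimal rate of convergence, local polynomials.

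## 1. INTRODUCTION.

Let $f(x)=E(Y|X=x)$, and suppose that a derivative $T(f)=D^mf$ is to be estimated from $n$ independent copies of $(X,Y)$. Stone (1982) found the optimal rate when $f$ is equally smooth in all directions. Koo (1992) gave each variable its own order of smoothness, by bounding only the pure derivatives $\partial^{p_i}f/\partial x_i^{p_i}$ in $L_2$. For $X$ ranging over a cube he obtained the rate

$$n^{-(1-\mu)/(2+\nu)},\qquad \mu=\sum m_i/p_i,\quad \nu=\sum 1/p_i. \tag{1.1}$$

Thus very smooth variables cost almost nothing. The effective dimension $\nu$ also underlies later work on adaptation and other losses, such as Barron, Birgé and Massart (1999), Kerkyacharian, Lepski and Picard (2001), Lepski (2015) and Adcock and Gupta (2026). That work concerns product domains.

Covariates often range over a ball, a simplex or a region cut out by linear constraints, and $f$ is then defined only on that region. The classical embedding and extension theory for these spaces requires a horn condition, which already fails on the disc when $p_1>2p_2$; see Besov, Il'in and Nikol'skii (1978). The closest results beyond it concern approximation. Following Dahmen, DeVore and Scherer (1980), Reif and Sissouno (2014) bounded the error of tensor-product splines by pure derivatives on planar regions, and showed that their bound can fail on convex regions in higher dimensions. Dai and Prymak (2022) studied related directional Whitney inequalities. These results leave open whether some other method retains (1.1).

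This paper shows that (1.1) can fail for every estimator, and finds what replaces it. For a large class of convex regions, one geometric formula gives the exact rate for every $p$ and every $m$ with $\mu<1$. It shows, for example, that a derivative estimable at a polynomial rate on the square may have no uniformly consistent estimator on the disc.

For $f$ itself we treat all convex regions. The rate (1.1) always holds when $d\le3$. When $d\ge4$, a problem with one rough variable can be nearly as hard as a problem with $d-2$ rough variables. The reason is that a convex region may have thin oblique slices, on which a function can oscillate rapidly while being nearly a polynomial along every coordinate line. For isotropic spaces, comparable boundary effects require rough boundaries; see Netrusov and Safarov (2005). We find the exact rate on a family of polytopes with such slices, but not on every convex region.

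The lower bounds use Fano's lemma, as in Koo (1992), applied coordinatewise in the manner of Assouad's lemma. The estimators are local polynomials, as in Stone (1982), with windows that depend on the geometry. Section 2 states the results and Section 3 proves them. Three auxiliary proofs are in the Appendix.

## 2. OPTIMAL RATES OF CONVERGENCE.

Let $d\ge2$ and let $\mathcal D\subset R^d$ be nonempty, bounded, open and convex. Translations and dilations change only constants, so we assume that its diameter is at most one and understand the examples accordingly. Let $\|\cdot\|_2$ be the norm of $L_2(\mathcal D)$.

**Tensor Sobolev space.** *Let $p_1\ge\dots\ge p_d$ be positive integers and let $C_1>0$. The class $\mathcal F$ consists of the functions on $\mathcal D$ whose weak derivatives satisfy*

$$\|f\|_W=\|f\|_2+\sum_{i=1}^d\|\partial_i^{p_i}f\|_2<C_1 .$$

Put $w_i=1/p_i$ and $T(f)=D^mf$. Assume $\mu<1$, which is needed for consistency even on a cube.

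Following Stone, $\{r_n\}$ is a *lower rate of convergence* if

$$\lim_{c\to0}\liminf_n\inf_{\widehat T_n}\sup_{\mathcal F}P_f(\|\widehat T_n-T(f)\|_2\ge cr_n)=1 .$$

It is *optimal* if, in addition, some estimators have error $O_P(r_n)$ uniformly over $\mathcal F$. Our upper bounds hold in mean square.

The law of $X$ is fixed. The law $P_{f(x)}$ of $Y$ given $X=x$ depends on $f$ only through its mean $f(x)$. We assume Koo's conditions throughout.

(**i**) *The Kullback-Leibler information between $P_{f_1(x)}$ and $P_{f_2(x)}$ is at most $C_2|f_1(x)-f_2(x)|^2$.*

(**ii**) *$X$ takes values in $\mathcal D$ and has a bounded density which is at least $c_0>0$ there.*

(**iii**) *The conditional variance of $Y$ is bounded, uniformly in $x$ and $f$.*

The letters $c,C$ denote positive constants, and $A\sim B$ means $cB\le A\le CB$. Boxes have sides parallel to the axes. For $j\ge0$ put $a_{ij}=2^{-jw_i}$, and define the *standard windows*

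$$K_j(x)=\{y\in\mathcal D:|y_i-x_i|<a_{ij},\ 1\le i\le d\},\qquad x\in\mathcal D. \tag{2.1}$$

Let $b_i(K)$ be the length of the projection of $K$ on the $i$-th axis. A convex set $K$ is *$\rho$-full* if it contains an open box with sides $\rho b_i(K)$. The region $\mathcal D$ is *regular* if its standard windows are all $\rho$-full for one $\rho>0$.

Call $\mathcal D$ *round* if $\mathcal D=\{F>0\}$, where $F\in C^2(R^d)$ and the eigenvalues of $-\nabla^2F$ lie between two positive constants. Ellipsoids in any position are round.

**Proposition 1.** *The following regions are regular for every $p$:*

*(a) all planar convex regions;*

*(b) convex regions symmetric in every coordinate hyperplane, and their parts in the positive orthant, such as the standard simplex;*

*(c) round regions.*

Proof. See the Appendix.

Set

$$v_j(x)=|K_j(x)|,\qquad \tau_j(x)=\prod_i b_i(K_j(x))^{-m_i},\qquad \theta_j(x)=2^{-j}\tau_j(x).$$

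For $0<\epsilon\le1$ let $J=J_\epsilon(x)$ be the largest $j$ with $\theta_j(x)\ge\epsilon$. It exists because $\theta_0\ge1$ and $\theta_j(x)\to0$. Define

$$N(\epsilon)=\int_{\mathcal D}\frac{4^{J}}{v_J(x)}\,dx+\sup_{x\in\mathcal D}\frac1{v_J(x)},\qquad \epsilon_n=\inf\{\epsilon:N(\epsilon)\le n\}. \tag{2.2}$$

The first term is the sample size needed to average out the noise. The second is the sample size needed to reach the smallest relevant window. The function $N$ is nonincreasing, and $N(\epsilon)\ge\epsilon^{-2}/4$.

**Theorem 1.** *Let $\mathcal D$ be regular. If $N$ is finite on $(0,1]$, then $\{\epsilon_n\}$ is a lower rate of convergence for $T(f)$. Otherwise no estimator of $T(f)$ is uniformly consistent.*

Proof. See Section 3.

We next construct the estimator. Let $\mathcal P$ be the space of polynomials of total degree less than $r=2\sum p_i$. Call a window $K$ *well sampled* if

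$$\sum_{X_l\in K}q(X_l)^2\ge\frac{c_0n}4\int_Kq^2\quad\text{for all }q\in\mathcal P. \tag{2.3}$$

Given $x$ and a level $J$, take the largest $j\le J$ for which $K_j(x)$ is well sampled. Fit $\widehat q\in\mathcal P$ by least squares to the observations in this window, and put $\widehat T_n(x)=D^m\widehat q(x)$. If there is no such $j$, put $\widehat T_n(x)=0$.

**Theorem 2.** *Let $\mathcal D$ be regular and let $N$ be finite on $(0,1]$. With $J=J_{2\epsilon_n}(x)$,*

$$\sup_{\mathcal F}E_f\|\widehat T_n-T(f)\|_2^2\le C\epsilon_n^2$$

*for large $n$. Hence $\{\epsilon_n\}$ is the optimal rate of convergence.*

Proof. See Section 3.

On a cube, $\theta_j\sim2^{-j(1-\mu)}$ and $v_j\sim2^{-j\nu}$, which gives (1.1). For round regions define, on $0\le u\le w_d$,

$$\mu(u)=\sum m_i\max(w_i,u/2),\qquad V(u)=\sum\max(w_i,u/2),$$

$$\nu(u)=\sum\min\{w_i,(2w_i-u)_+\}-u,$$

and put

$$\gamma_1=\min_u\frac{1-\mu(u)}{2+\nu(u)},\qquad \gamma_2=\frac{1-\mu(w_d)}{V(w_d)} .$$

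Let $\iota=1$ if the minimum is attained on an interval of positive length, and $\iota=0$ otherwise.

**Corollary 1.** *Let $\mathcal D$ be round. If $\mu(w_d)<1$, the optimal rate is*

$$\{(\log n)^{\iota}/n\}^{\gamma_1}+n^{-\gamma_2}.$$

*If $\mu(w_d)\ge1$, no estimator is uniformly consistent.*

Proof. See the Appendix.

We now drop regularity and take $T(f)=f$.

**Theorem 3.** *Let $d\ge3$ and $\eta=\max_{2\le i\le d-1}(p_i-p_d)/p_{i-1}$. Then $\{n^{-1/(2+\kappa)}\}$ is a lower rate of convergence for $f$ in each of these cases:*

*(a) $\mathcal D=\{x\in(-1,1)^d:|x_1+\dots+x_{d-1}|<x_d\}$ and $\kappa=(d-2)(1-\eta)/p_d$;*

*(b) $\mathcal D=\{|x|<1,\ \omega\cdot x>0\}$ with all $\omega_i\neq0$, $\eta<1/2$, and $\kappa=(d-2)(1/2-\eta)/p_d$.*

**Theorem 4.** *Let $\nu^*=\max\{\nu,(d-2)/p_d\}$. On every convex region there are estimators with*

$$\sup_{\mathcal F}E_f\|\widehat f_n-f\|_2^2\le Cn^{-2/(2+\nu^*)} .$$

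*On every convex region $\{n^{-1/(2+\nu)}\}$ is a lower rate.*

Proofs. See Section 3.

**Corollary 2.** *The rate $n^{-1/(2+\nu)}$ is optimal for all $p$ and all convex regions in $R^d$ if and only if $d\le3$. For $d\ge4$, the smallest $B$ such that $n^{-1/(2+B\nu)}$ is always achievable is $B=d-2$.*

Proof. We have $\nu^*\le\max(1,d-2)\nu$. Conversely, take $p_i=M^{d-i}p_d$ in Theorem 3(a). Then $\eta<1/M$, and $\kappa/\nu\to d-2$ as $M\to\infty$. ∎

**Theorem 5.** *Let $d$ be odd, $I=\{1,3,\dots,d-2\}$ and*

$$\mathcal D=\{x\in(-1,1)^d:|x_i+x_{i+1}|<x_d\text{ for }i\in I\}.$$

*The optimal rate for $f$ is $n^{-1/\Gamma}$, where*

$$\Gamma=\max\Big\{2+\nu,\ 2+\kappa,\ \frac{d+1}{2p_d}+\kappa\Big\},\qquad \kappa=\frac1{p_d}\sum_{i\in I}\frac{p_i+p_d-1}{p_i+p_{i+1}-1}.$$

Proof. See Section 3.

**Remark 1.** Let $p=(8,1)$. On the square the rates for $\partial_1f$ and $\partial_1^2f$ are $n^{-7/25}$ and $n^{-6/25}$. On the disc the first becomes $n^{-1/4}$, and $\partial_1^2f$ has no uniformly consistent estimator. For $p=(10,2,1)$ the rate for $\partial_1f$ is $n^{-1/4}$ on the cube and $(\log n/n)^{1/4}$ on the ball.

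**Remark 2.** The order $p_d$ is arbitrary in Corollary 2, so the failure of (1.1) is not caused by low smoothness. It needs no special alignment either: for $d\ge5$ and suitable $p$, it occurs on almost every half-ball. Nor does it need large orders. For $p=(4,4,4,4,1)$, Theorem 5 gives $n^{-7/29}$ in place of $n^{-1/4}$.

## 3. PROOF

Constants do not depend on $n,j,x,\epsilon$ or $f$. We write $\mathrm{av}_K$ for an average over $K$. Fix a smooth $\psi:R\to[0,1]$ with compact support in $(-1,1)$ and equal to one on $[-1/2,1/2]$. We use three known results.

**Fano's Lemma.** Let an index be uniform on $M\ge2$ values, and let the corresponding laws have pairwise Kullback-Leibler information at most $A$. Then any guess of the index is correct with probability at most $(A+\log2)/\log M$.

**Maximal Theorem** [Jessen, Marcinkiewicz and Zygmund (1935)]. Let $\mathcal Mu(y)$ be the supremum of the averages of $|u|$ over boxes containing $y$. Then $\mathcal M$ is bounded on $L_t(R^d)$ for $t>1$.

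**Matrix Chernoff Bound** [Tropp (2012)]. Consider a sum of independent nonnegative definite $k\times k$ matrices, each of norm at most $R$. If its mean has least eigenvalue at least $A$, then the sum has least eigenvalue below $A/2$ with probability at most $ke^{-A/(8R)}$.

A *window system* is obtained by replacing $a_{ij}$ in (2.1) by continuous functions $h_{ij}(x)$ such that

$$a_{dj}\le h_{ij}\le a_{ij},\qquad h_{ij}/2\le h_{i,j+1}\le h_{ij},$$

and such that, on each compact subset of $\mathcal D$, $h_{ij}=a_{ij}$ for large $j$. The quantities $v_j,\tau_j,\theta_j$ and the estimator are defined as before. Convexity gives

$$x+a_{dj}(\mathcal D-x)\subset K_j(x)\subset x+2(K_{j+1}(x)-x). \tag{3.1}$$

Thus $b_d(K_j)\sim a_{dj}$. A section $y_d=\text{const}$ of a convex set $K$ has area at most $d|K|/b_d(K)$. Since the windows are nested,

$$\tau_k\ge\tau_j,\qquad v_k\le C2^{-(k-j)w_d}v_j\qquad(k\ge j). \tag{3.2}$$

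For standard windows the relation $y\in K_j(x)$ is symmetric and implies $K_j(y)\subset x+2(K_j(x)-x)$. Hence

$$v_j(y)\sim v_j(x),\qquad\theta_j(y)\sim\theta_j(x)\qquad(y\in K_j(x)). \tag{3.3}$$

Finally, suppose a convex set contains, for each $i$, a segment $S_i$ parallel to the $i$-th axis. Then it contains the box $(S_1+\dots+S_d)/d$. To prove fullness it therefore suffices to find such segments of lengths $cb_i$.

**Lemma 3.1.** Let $\delta>0$. Let $\varphi_1,\dots,\varphi_k$ be smooth functions with disjoint supports in $\mathcal D$, and let $\lambda_l>0$ satisfy

$$\|\varphi_l\|_2\le C,\qquad\|\varphi_l\|_W\le C\lambda_l,\qquad\|T(\varphi_l)\|_2\ge c\epsilon\lambda_l .$$

Suppose that either (a) $S=\sum\lambda_l^2\ge cn$, or (b) $k=1$ and $P(X\in\mathrm{supp}\,\varphi_1)\le\delta/(2n)$. Then

$$\inf_{\widehat T}\sup_{\mathcal F}P_f(\|\widehat T-T(f)\|_2\ge c_\delta\epsilon)\ge1-\delta, \tag{3.4}$$

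where $c_\delta>0$ depends only on $\delta$ and the constants.

Proof. Let $\zeta_l$ be independent and uniform on $\{1/M,2/M,\dots,1\}$. Put $f_\zeta=\alpha S^{-1/2}\sum\zeta_l\varphi_l$. For a small constant $\alpha$, disjointness of the supports gives $f_\zeta\in\mathcal F$. Project $\widehat T$ on the orthogonal functions $\alpha S^{-1/2}T(\varphi_l)$, and round the coefficients to grid values $\widehat\zeta_l$. Then

$$\|\widehat T-T(f_\zeta)\|_2^2\ge c(\epsilon/M)^2(1-Z),\qquad Z=S^{-1}\sum\lambda_l^21\{\widehat\zeta_l=\zeta_l\}.$$

In case (a), changing one $\zeta_l$ gives sample laws with Kullback-Leibler information at most $Cn/S\le C$. Fano's Lemma, applied conditionally on the other coordinates, gives $EZ\le C/\log M$. So $P(Z\ge1/2)\le\delta$ for large $M$.

In case (b), the data carry no information on $\zeta_1$ unless a design point falls in the support. So $P(Z=1)\le1/M+\delta/2\le\delta$ for large $M$. ∎

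**Proof of Theorem 1.** For a standard window $K=K_j(z)$ with $b_i=b_i(K)$, put

$$\varphi_{j,z}(x)=|K|^{-1/2}\prod_i\psi\Big(\frac{x_i-z_i}{a_{ij}}\Big)\Big(\frac{x_i-z_i}{b_i}\Big)^{m_i}.$$

Its support in $\mathcal D$ lies in $K$, where every factor of the product is bounded by one. If $b_i\le a_{ij}/2$, the $i$-th factor is a polynomial of degree $m_i<p_i$ on $K$. Otherwise its $p_i$-th derivative is at most $Ca_{ij}^{-p_i}=C2^j$. On $z+(K-z)/2$ we have $D^m\varphi_{j,z}=m!\,\tau_j(z)|K|^{-1/2}$. Therefore

$$\|\varphi_{j,z}\|_2\le1,\qquad\|\varphi_{j,z}\|_W\le C2^j,\qquad\|T(\varphi_{j,z})\|_2\ge c2^j\theta_j(z). \tag{3.5}$$

We show that $N(\epsilon)>n$ implies (3.4) for every $\delta$. The first assertion then follows with $\epsilon=\epsilon_n/2$, and the second with a fixed $\epsilon$ for which $N(\epsilon)=\infty$.

Suppose first that the supremum in (2.2) exceeds $n/2$. Then $v_j(z)<2/n$ and $\theta_j(z)\ge\epsilon$ for some $j,z$. By (3.2),

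$$v_{j+k}(z)\le C2^{-kw_d}/n,\qquad\theta_{j+k}(z)\ge2^{-k}\epsilon .$$

For $k=k(\delta)$ large, Lemma 3.1(b) applies to $\varphi_{j+k,z}$, with $2^{-k}\epsilon$ in place of $\epsilon$.

Otherwise $J_\epsilon$ is bounded and the integral exceeds $n/2$. Let $E_j=\{J_\epsilon=j\}$. Go through the levels from the largest down. At level $j$ select, for as long as possible, windows $K_j(z)$ with $z\in E_j$ that are disjoint from all those already selected. This stops because their volumes are bounded below. Let $(j_l,z_l)$ be the selected pairs.

If $x\in E_j$, then $K_j(x)$ meets $K_j(z_l)$ for some $l$ with $j_l\ge j$. Such points $x$ lie in $z_l+2(K_j(z_l)-z_l)$, and $v_j(x)\sim v_j(z_l)$ by (3.3). Hence

$$\int_{E_j}v_j^{-1}\le C\,\mathrm{card}\{l:j_l\ge j\}.$$

Multiplying by $4^j$ and summing gives $n/2\le C\sum_l4^{j_l}$. Now apply Lemma 3.1(a) with $\lambda_l=2^{j_l}$. ∎

For the upper bounds, put $s=2d/(d+1)<2$. The next lemma uses the idea of Smith (1970) of representing a function through a system of its derivatives.

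**Lemma 3.2.** Let $K$ be an open convex subset of the unit cube which contains a cube of side $\rho$. Let $R_i$ be homogeneous constant-coefficient differential operators of orders $p_i$. Suppose that each $D^\alpha$ with $|\alpha|=r$ equals $\sum_iB_{\alpha i}R_i$, where $B_{\alpha i}$ is homogeneous of order $r-p_i$ with constant coefficients bounded by $\Delta$. If $f$ and all $R_if$ are in $L_2(K)$, then some $q\in\mathcal P$ satisfies

$$\|f-q\|_{L_2(K)}\le C\Delta\sum_i\|R_if\|_{L_s(K)},$$

where $C$ depends only on $d,r,\rho$.

Proof. See the Appendix.

For $f\in\mathcal F$ put $g=|f|+\sum|\partial_i^{p_i}f|$, extended by zero outside $\mathcal D$, and $g_j(x)=(\mathrm{av}_{K_j(x)}g^s)^{1/s}$. Call a window system *admissible* if for each $f\in\mathcal F$ there is a function $G$ with $\|G\|_2\le C$ such that, for every $K=K_j(x)$ and $y\in K$,

(A) $(\mathrm{av}_K|f-q_j|^2)^{1/2}\le C2^{-j}g_j(x)$ for some $q_j=q_{j,x}\in\mathcal P$;

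(B) $g_j(x)\le G(y)$;

(C) $|q(y)|\le C\,\mathrm{av}_K|q|$ and $|D^mq(y)|\le C\tau_j(x)\,\mathrm{av}_K|q|$ for all $q\in\mathcal P$.

A system of $\rho$-full windows is admissible. To see this, rescale the $i$-th axis by $b_i(K)$. Every $\alpha$ with $|\alpha|=r$ has some $\alpha_i\ge p_i$, and $b_i^{p_i}\le C2^{-j}$. So Lemma 3.2, with $R_i$ the original $\partial_i^{p_i}$, gives (A). The Maximal Theorem gives (B) with $G=C(\mathcal Mg^s)^{1/s}$. Equivalence of norms on $\mathcal P$ gives (C).

**Lemma 3.3.** For an admissible system, $n\ge2$, almost every $x$, and any $J$ with $nv_J(x)\ge c$,

$$E_f|\widehat T_n(x)-D^mf(x)|^2\le C\Big\{\Big(\sum_{j\ge J}\theta_jg_j\Big)^2+\theta_J^2G^2+\frac{\tau_J^2}{nv_J}\Big\},$$

where all quantities are evaluated at $x$.

Proof. By (A), (C) and (3.1),

$$|D^m(q_{j+1}-q_j)(x)|\le C\theta_jg_j,\qquad|D^mq_0(x)|\le C\theta_0g_0. \tag{3.6}$$

We first identify the limit of $D^mq_j(x)$. Take a smooth kernel supported in $(-1,1)^d$ which reproduces $\mathcal P$. Rescale it by $a_{ij}$ along the $i$-th axis, and let $f_j$ be its convolution with $f$. On a compact subset of $\mathcal D$ and for large $j$, the windows are whole boxes, so

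$$|D^mf_j(x)-D^mq_j(x)|\le C\theta_jg_j\le C2^{-j(1-\mu)}G(x).$$

With (3.6), this shows that $D^mf_j$ converges almost everywhere and locally in $L_2$. Its limit is the weak derivative $D^mf$. Hence $D^mq_j(x)\to D^mf(x)$ almost everywhere.

Put $q_{-1}=0$. Since $\theta_j\le2^{J-j}\theta_J$ for $j\le J$, summing (3.6) gives

$$|D^mq_j(x)-D^mf(x)|\le C2^{J-j}\theta_JG+C\sum_{k\ge J}\theta_kg_k\qquad(-1\le j\le J). \tag{3.7}$$

Let $e(y)$ be the vector of a basis of $\mathcal P$ which is orthonormal for $\mathrm{av}_{K_j}$. By (C), $|e|\le C$ on $K_j$ and $|D^me(x)|\le C\tau_j$. Condition (2.3) says that

$$A_j=\sum_{X_l\in K_j}e(X_l)e(X_l)'$$

has least eigenvalue at least $c_0nv_j/4$. Let $\pi_j$ be the probability that this fails when one given observation is left out, and set $\pi_{J+1}=1$. The Matrix Chernoff Bound and (3.2) give

$$\pi_{j+1}\le C\exp\{-c2^{(J-j)w_d}\}\qquad(-1\le j\le J). \tag{3.8}$$

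Let $\hat\jmath$ be the level used, with $\hat\jmath=-1$ if there is none. On $\{\hat\jmath=j\}$, $j\ge0$,

$$\widehat T_n(x)-D^mq_j(x)=\sum_{X_l\in K_j}W_l\{Y_l-q_j(X_l)\},$$

where $\sum W_l^2=D^me(x)'A_j^{-1}D^me(x)\le C\tau_j^2/(nv_j)$. Given the design, the mean square of this sum is at most

$$\frac{C\tau_j^2}{nv_j}\Big\{1+\sum_{X_l\in K_j}(f-q_j)^2(X_l)\Big\}.$$

If $\hat\jmath=j<J$, then (2.3) fails for $K_{j+1}$, and it still fails when $X_l$ is left out. The latter event is independent of $X_l$. Thus $P(\hat\jmath=j)\le\pi_{j+1}$, and by (A),

$$E\,1\{\hat\jmath=j\}|\widehat T_n(x)-D^mq_j(x)|^2\le C\pi_{j+1}\Big\{\frac{\tau_J^2}{nv_J}+4^{J-j}\theta_J^2G^2\Big\}.$$

Combine this with (3.7) and sum over $j$ using (3.8). ∎

**Proof of Theorem 2.** Let $\epsilon=2\epsilon_n$, so that $N(\epsilon)\le n$ and $nv_J\ge1$. We have $\theta_j<\epsilon$ for $j>J$, and $\theta_J\le2\theta_{J+1}<2\epsilon$. Since $\tau_J=2^J\theta_J$, the last two terms in Lemma 3.3 integrate to at most $C\epsilon^2$. It remains to prove

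$$\|B\|_2\le C\epsilon,\qquad B=\sum_j\theta_jg_j1\{\theta_j\le2\epsilon\}. \tag{3.9}$$

The sequence $\theta_j(x)$ may stay level over many scales. We show that it decreases geometrically on a fixed fraction of each window, and then use the duality argument familiar from Carleson's embedding theorem.

Let $U\subset K_j(x)$ be the box given by fullness. For $y\in U$ and $k\ge j$,

$$b_i(K_k(y))\ge\min\{\rho b_i(K_j(x)),a_{ik}\}\ge c2^{-(k-j)w_i}b_i(K_j(x)).$$

So if $\theta_j(x)\le2\epsilon$, then $U$ is contained in

$$S_j=\{y:\theta_k(y)\le C\epsilon2^{-(k-j)(1-\mu)}\text{ for all }k\ge j\}.$$

Starting from the first $j$ with $y\in S_j$, we see that $\sum_j\theta_j(y)1_{S_j}(y)\le C\epsilon$. By (B), (3.3) and $|U|\ge\rho^dv_j(x)$,

$$\theta_j(x)g_j(x)1\{\theta_j(x)\le2\epsilon\}\le C\,\mathrm{av}_{K_j(x)}(\theta_j1_{S_j}G).$$

Multiply by a nonnegative $u\in L_2(\mathcal D)$ and integrate. Fubini's theorem, (3.3) and fullness give

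$$\int Bu\le C\sum_j\int\theta_j1_{S_j}G\,\mathcal Mu\le C\epsilon\|G\|_2\|u\|_2 .$$

This proves (3.9). ∎

**Proof of Theorem 3.** Write $x=(y,x_d)$. After a translation making $\inf_{\mathcal D}x_d=0$, both regions have the following two properties for small $t$.

1. A fixed linear form $\Lambda(y)=\sum_{i<d}\omega_iy_i$, with all $\omega_i\ne0$, varies by at most $Ct$ on $\mathcal D\cap\{x_d<t\}$.
2. The closure of $\mathcal D$ contains a $(d-2)$-dimensional ball of radius $ct^\beta$ on which $x_d$ is a constant not exceeding $t/4$.

In (a) these are clear, with $\omega_i=1$ and $\beta=0$.

In (b) we may assume $|\omega|=1$ and $\omega_d>0$. Write the $d$-th unit vector as $\omega_d\omega-\sigma z$, with $|z|=1$, $z\perp\omega$ and $0<\sigma<1$. Before translation, the height above the lowest point is

$$x_d+\sigma=\omega_d\,\omega\cdot x+\sigma(1-z\cdot x).$$

Both terms are nonnegative on $\mathcal D$, which gives the first property. The ball $\{\omega\cdot x=0,\ z\cdot x=1-t/4,\ |x|\le1\}$ gives the second, with $\beta=1/2$.

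For a smooth $u$ on $R^{d-1}$, let $\Pi_iu$ be its Taylor polynomial along the $i$-th axis, based on the hyperplane $\Lambda=0$:

$$\Pi_iu(y)=\sum_{k<p_i}\frac{(\Lambda(y)/\omega_i)^k}{k!}\,(\partial_i^ku)\big(y-\Lambda(y)e_i/\omega_i\big).$$

Here $e_i$ is the $i$-th unit vector. Then $\partial_i^{p_i}\Pi_iu=0$, and $\Pi_iu-u$ is $\Lambda^{p_i}$ times a smooth function. Take $u$ of compact support with $u(0)=1$, and set

$$\Phi=\Pi_1\Pi_2\cdots\Pi_{d-1}u .$$

We have $\Phi(0)=1$ and $\partial_1^{p_1}\Phi=0$. No $\Pi_i$ enlarges the part of the support on the hyperplane, so the support of $\Phi$ meets each slab $|\Lambda|\le C$ in a bounded set.

For $2\le i<d$, the difference $\Phi-\Pi_i\cdots\Pi_{d-1}u$ is $\Lambda^{p_{i-1}}$ times a smooth function, because $p_1\ge\dots\ge p_{i-1}$. Hence, on such a slab,

$$|\partial_i^{p_i}\Phi|\le C|\Lambda|^{p_{i-1}-p_i}. \tag{3.10}$$

Put $\lambda=t^{-p_d}$ and $h=t^{1-\eta}$. For a large constant $R$, choose points $z_l$ in the ball of property 2 at mutual distances at least $2Rh$. Their number can be taken to be at least $c(t^\beta/h)^{d-2}=c\lambda^\kappa$. Let $y_l$ consist of the first $d-1$ coordinates of $z_l$, and define

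$$\phi_l(x)=\Phi\big((y-y_l)/h\big)\,\psi(x_d/t).$$

By property 1, these functions are uniformly bounded on $\mathcal D$ and are supported in the disjoint convex sets

$$U_l=\{x\in\mathcal D:x_d<t,\ |y-y_l|<Rh\}.$$

We have $\partial_1^{p_1}\phi_l=0$ and $|\partial_d^{p_d}\phi_l|\le C\lambda$. For $2\le i<d$, (3.10) gives

$$|\partial_i^{p_i}\phi_l|\le Ch^{-p_i}(t/h)^{p_{i-1}-p_i}=Ct^{\eta p_{i-1}-p_i}\le C\lambda .$$

For a small constant $c$, we also have $\phi_l\ge1/2$ on $z_l+c(U_l-z_l)$. This is a subset of $U_l$ of measure $c^d|U_l|$. Thus Lemma 3.1(a) applies to $|U_l|^{-1/2}\phi_l$, with $\lambda_l=\lambda=n^{1/(2+\kappa)}$ and $\epsilon=1/\lambda$. ∎

**Proof of Theorem 4.** The region contains $c2^{j\nu}$ disjoint standard windows of level $j$, and (3.5) did not use regularity. Lemma 3.1(a) with $2^{j(2+\nu)}\sim n$ gives the lower rate.

Let $\ell_i(x)$ be the length of the chord of $\mathcal D$ through $x$ parallel to the $i$-th axis, and put $\ell=\min_i\ell_i$. The function $\ell_i$ is concave on the projection of $\mathcal D$ along that axis, and is at least $c$ at some point. For $t<c$ it is therefore at least $t$ on the copy of the projection shrunk toward this point by the factor $1-t/c$. The rest of the projection has measure at most $Ct$. Consequently

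$$|\{x\in\mathcal D:\ell(x)<t\}|\le Ct^2. \tag{3.11}$$

Use the window system

$$h_{ij}(x)=\min\{a_{ij},\max(\ell(x),a_{dj})\}.$$

In direction $i$, the window contains a segment of length $\min(h_{ij},\ell)$ and, by (3.1), one of length $ca_{dj}$. So it contains a box with sides $ch_{ij}$, and the system is admissible.

Take $2^J\sim n^{1/(2+\nu^*)}$. Then $nv_J\ge cn2^{-Jdw_d}\ge c$, because $dw_d\le2+\nu^*$. By (3.11), with $t$ running over the powers of two in $[a_{dJ},1]$,

$$\int\frac{dx}{v_J}\le C\sum_tt^2\prod_i\max(a_{iJ}^{-1},t^{-1})\le C\sum_{k=0}^d\sum_tt^{2-k}\prod_{i>k}a_{iJ}^{-1}.$$

The terms $k=0,1$ are at most $C2^{J\nu}$. The term $k=2$ is at most $C(J+1)2^{J(\nu-w_1-w_2)}\le C2^{J\nu}$. The terms $k>2$ are at most $Ca_{dJ}^{2-d}$. Lemma 3.3 with $m=0$ now bounds the risk by $C(4^{-J}+2^{J\nu^*}/n)$. ∎

**Proof of Theorem 5.** For $i\in I$ and $a_{dj}\le t\le1$, define $L_i=L_{ij}(t)$ by

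$$L_i^{p_i+p_{i+1}-1}=2^{-j}t^{p_i-1}. \tag{3.12}$$

It is a weighted geometric mean of $t$ and $a_{i+1,j}$. At $t=a_{dj}$ we have $\prod_IL_i=2^{-j\kappa}$. Put $V=\kappa+(d+1)w_d/2$.

*Lower bound.* The operator $1+d/dz$ is invertible on polynomials. Write

$$(1+d/dz)^{-p_{i+1}}z^{p_i-1}=\sum_{k<p_i}\beta_kz^k.$$

The binomial series shows that $\beta_0\neq0$. Set

$$\Phi_i(y_1,y_2)=\beta_0^{-1}\sum_{k<p_i}\beta_k(y_1+y_2)^k\psi^{(k)}(y_2).$$

Differentiation in $y_2$ acts on the coefficients as $1+d/dz$. So $\Phi_i(0)=1$, $\partial_1^{p_i}\Phi_i=0$ and $|\partial_2^{p_{i+1}}\Phi_i|\le C|y_1+y_2|^{p_i-1}$.

Take $t=a_{dj}$. For $z$ on the face $x_d=0$ of $\overline{\mathcal D}$, put

$$\phi_z(x)=\psi(x_d/t)\prod_{i\in I}\Phi_i\Big(\frac{x_i-z_i}{L_i},\frac{x_{i+1}-z_{i+1}}{L_i}\Big).$$

On $\mathcal D$ we have $|\phi_z|\le C$, and (3.12) gives $|\partial_k^{p_k}\phi_z|\le C2^j$ for every $k$. The support lies in the convex set

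$$\{x\in\mathcal D:x_d<t,\ |x_{i+1}-z_{i+1}|<L_i\text{ for }i\in I\}.$$

This set has measure at most $C2^{-jV}$, and there are $c2^{j\kappa}$ disjoint sets of this kind. Normalize as in the proof of Theorem 3. Parts (a) and (b) of Lemma 3.1 give the lower rates $n^{-1/(2+\kappa)}$ and $n^{-1/V}$. Theorem 4 gives $n^{-1/(2+\nu)}$.

*Upper bound.* Let $t=\max(x_d,a_{dj})$. Use the window system

$$h_{dj}=a_{dj},\qquad h_{kj}=\min\{a_{kj},\max(t,L_i)\}\quad(k=i,i+1;\ i\in I).$$

Call the pair $i$ *thin* if $t<a_{i+1,j}$. Then $h_{ij}=h_{i+1,j}=L_i\ge t$. For the other pairs both half-widths are at most $t$. For each thin pair pass to the coordinates $(y_i,y_i+y_{i+1})$, whose axes are $e_i-e_{i+1}$ and $e_{i+1}$.

Fix $x^0\in\mathcal D$ and put $z=x+a_{dj}(x^0-x)/2$, so that $z_d\ge ct$. The chords of $\mathcal D$ through $z$ have length at least $z_d$ in the directions $e_i,e_{i+1}$, and at least $c$ in the direction $e_i-e_{i+1}$. With (3.1), this shows that the window is full in the new coordinates. Its widths are of order $(L_i,t)$ for thin pairs, and of order $h_{kj}$ otherwise. Thus (C) holds. So does (B), on adding the maximal functions for the finitely many coordinate systems.

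For (A), rescale these widths to one. Up to constants, the two coordinate derivatives for a thin pair become $t\partial_{i+1}$ and $L_i(\partial_i-\partial_{i+1})$. The $p_{i+1}$-th power of the first is $t^{p_{i+1}}\partial_{i+1}^{p_{i+1}}$, and $t^{p_{i+1}}\le2^{-j}$. In the expansion of

$$\{L_i(\partial_i-\partial_{i+1})\}^{p_i+p_{i+1}-1},$$

each term contains $\partial_i^{p_i}$ or $\partial_{i+1}^{p_{i+1}}$, with at most $p_i-1$ further derivatives. Each further derivative is $t^{-1}$ times a bounded combination of the new coordinate derivatives. By (3.12), the resulting coefficients are at most $C2^{-j}$. For the remaining coordinates, the $p_k$-th power is $\partial_k^{p_k}$ times a factor of at most $C2^{-j}$. Every monomial of order $r=2\sum p_k$ contains one of these powers. So Lemma 3.2 gives (A).

Take $2^J\sim n^{1/\Gamma}$, and omit the subscript $J$ from $a_{kJ}$. We have

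$$v_J\sim a_d\prod_{i\in I}\min\{tL_i,\ ta_{i+1},\ a_ia_{i+1}\}\ge c2^{-JV}\ge c/n .$$

Since $|\mathcal D\cap\{x_d<t\}|\le Ct^{(d+1)/2}$,

$$\int\frac{dx}{v_J}\le C\sum_t\frac t{a_d}\prod_{i\in I}\max\Big\{\frac1{L_i},\frac1{a_{i+1}},\frac t{a_ia_{i+1}}\Big\},$$

where $t$ runs over the powers of two in $[a_d,1]$.

The logarithm of the summand is convex in $\log t$. The summand equals $2^{J\kappa}$ at $t=a_d$, $2^{J\{\nu-(d+1)w_1/2\}}$ at $t=a_1$, and $2^{J\nu}$ at $t=1$. It is therefore dominated by two geometric sequences which start from $2^{J\max(\nu,\kappa)}$ at the two ends, with ratios bounded away from one. Lemma 3.3 bounds the risk by

$$C(4^{-J}+2^{J\max(\nu,\kappa)}/n)\le Cn^{-2/\Gamma}.$$

This completes the proof. ∎

## APPENDIX

**Proof of Lemma 3.2.** Let $\chi$ be a translate of a fixed smooth function of integral one, supported inside the inner cube. For smooth $f$, let $q$ be the $\chi$-average of its Taylor polynomials of degree $r-1$. Sobolev's representation, as given by Dupont and Scott (1980), is

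$$f(x)-q(x)=\sum_{|\alpha|=r}\int k_\alpha(x,y)D^\alpha f(y)\,dy,$$

$$k_\alpha(x,y)=\frac r{\alpha!}(x-y)^\alpha\int_1^\infty u^{d-1}\chi(x+u(y-x))\,du .$$

The kernel is smooth for $y\neq x$. It is supported in the convex hull of $x$ and the support of $\chi$, which is compact in $K$. Only $u\le\sqrt d/|x-y|$ contributes, so

$$|D_y^\beta k_\alpha(x,y)|\le C|x-y|^{r-d-|\beta|}.$$

For $|\beta|\le r-1$ these are integrable weak derivatives. Substitute $D^\alpha=\sum B_{\alpha i}R_i$ and integrate by parts. This gives

$$|f(x)-q(x)|\le C\Delta\sum_i\int_K|x-y|^{1-d}|R_if(y)|\,dy .$$

The coefficients of $q$ are integrals of $f$ against fixed test functions. So the inequality extends to general $f$, almost everywhere, by mollification on compact subsets. The function $|x|^{1-d}$ is locally in $L_{2d/(2d-1)}$, and Young's inequality completes the proof. ∎

**Proof of Proposition 1.** Let $K=K_j(x)$.

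(a) By (3.1), $K$ has a vertical chord of length $cb_2$. Chord length is concave, so $|K|\ge cb_1b_2$. Hence some horizontal chord has length at least $cb_1$.

(b) Let $z$ be the point nearest the origin in the closed box defining $K$. For $y\in\overline K$ we have $|z_k|\le|y_k|$ for all $k$. Replacing all coordinates of $y$ except the $i$-th by those of $z$ therefore gives a point of $\overline K$. So $\overline K$ contains a segment of length $b_i$ parallel to the $i$-th axis.

(c) Put $\xi=\nabla F(x)$, $t_i=\min(a_{ij},|\xi_i|)$ and

$$H=H_j(x)=F(x)+\sum|\xi_i|t_i .$$

Taylor's formula gives

$$\sum(\xi_iz_i-Cz_i^2)\le F(x+z)-F(x)\le\sum(\xi_iz_i-cz_i^2).$$

The right inequality shows that $F\le CH$ on $K$. For $y,y'\in K$, strong concavity gives $F((y+y')/2)\ge c|y-y'|^2$. So $K$ has diameter at most $C\sqrt H$.

Now let $z_i$ have the sign of $\xi_i$, positive if $\xi_i=0$, and let

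$$c't_i\le|z_i|\le c't_i+c''\min(a_{ij},\sqrt H).$$

If $c'$ is small and $c''$ is much smaller, the left inequality gives $F(x+z)\ge c'H/2-2dC(c'')^2H>0$. These points form a box in $K$. Hence $K$ is full, and

$$b_i(K_j(x))\sim\min\{a_{ij},\sqrt{H_j(x)}\}. \tag{A.1}$$

This completes the proof. ∎

**Proof of Corollary 1.** Since $F+|\nabla F|\ge c$ on $\mathcal D$, we have $ca_{dj}\le H_j\le C$. Up to constant factors in $h$, the condition $H_j\le h$ says that $F\le h$ and $|\xi_i|\le\max(\sqrt h,h/a_{ij})$ for all $i$.

The map $x\mapsto\xi=\nabla F(x)$ is a diffeomorphism of $R^d$ with Jacobian of order one. In the variable $\xi$, the radial derivative of $F$ is $\xi'(\nabla^2F)^{-1}\xi/|\xi|$, which is negative and of order $|\xi|$. So for small $h$, the layer $0<F\le h$ meets each ray in an interval of length of order $h$, at distance of order one from the origin. For $h\ge Ca_{dj}$ the constraint on $\xi_d$ is void. Polar coordinates give

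$$|\{H_j\le h\}|\sim h\prod_i\min\{1,\max(\sqrt h,h/a_{ij})\}\qquad(Ca_{dj}\le h\le c). \tag{A.2}$$

Put $h=2^{-l}$ and $u=l/j$. For a large constant $B$, consider the shell $\{h/B<H_j\le h\}$. By (A.1), on this shell

$$\theta_j\sim2^{-j(1-\mu(u))},\qquad v_j\sim2^{-jV(u)} .$$

By (A.2), its measure is of order $2^{j(\nu(u)-V(u))}$. For $l$ within a constant of the ends of $[0,jw_d]$ we use only the upper bound on the measure. This affects only constants, since the exponents are Lipschitz in $(j,l)$.

If $\mu(w_d)\ge1$, then for every large $j$ there are points with $\theta_j\ge c$. So $N(\epsilon)=\infty$ for small $\epsilon$, and Theorem 1 applies.

Let $\mu(w_d)<1$. Both $\mu(u)$ and $V(u)$ are nondecreasing, so the supremum in (2.2) is of order $\epsilon^{-1/\gamma_2}$.

The quantity $4^j/v_j$ grows at least fourfold with $j$. Hence the integral in (2.2) is of the order of $\sum_j\int_{\theta_j\ge\epsilon}4^j/v_j$. The shells have bounded overlap, so this is of the order of

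$$\sum2^{j\{2+\nu(l/j)\}},$$

summed over $0\le l\le jw_d$ with $j\{1-\mu(l/j)\}\le\log_2(1/\epsilon)+O(1)$.

This range is a finite union of triangles, on each of which the exponent is linear in $(j,l)$. The largest exponent is $\gamma_1^{-1}\log_2(1/\epsilon)+O(1)$. It is attained at finitely many vertices if $\iota=0$, and along an edge of length of order $\log(1/\epsilon)$ if $\iota=1$. The terms decrease geometrically away from these sets. Therefore

$$N(\epsilon)\sim\epsilon^{-1/\gamma_1}\{\log(1/\epsilon)\}^{\iota}+\epsilon^{-1/\gamma_2}$$

for small $\epsilon$, and Theorems 1 and 2 give the result. ∎
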